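# Group ADMM Beyond Bipartite Graphs: An Exact Convergence Criterion, with Censoring and Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when the group alternating direction method of multipliers (ADMM) can be run with more than two groups of workers. The resulting algorithm is the direct multi-block ADMM, which diverges in general. We attach to the constraint matrix one number $w$, the numerical radius of the strictly upper triangular part of its normalized Gram matrix. If $w\le 1/2$, the iterates converge for every convex problem that has a primal-dual solution, for every penalty and every number of groups. If $w>1/2$, copies of the constraints can be joined by two-worker links into a network on which the iterates diverge exponentially. Consensus constraints satisfy $w\le1/2$ on every graph. This removes the bipartite assumption from censored and quantized group ADMM, and proves the convergence conjectured for D-ADMM in 2013. The guarantee holds under censoring and with a fixed number of bits per coordinate. We also obtain an $O(1/k)$ rate for convex losses and an accelerated linear rate for smooth strongly convex losses, with constants independent of the number of groups.

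## I. Introduction

In decentralized learning, workers train a common model by talking only to their neighbors, and communication is often the dominant cost. Group ADMM (GADMM) [2] lowers this cost by letting two groups of workers take turns, so that each group responds to the other's newest models. Ben Issaid, Elgabli, Park, Bennis and Debbah [1] extended it from chains to bipartite graphs. Their algorithm, CQ-GGADMM, also quantizes the updates and censors the small ones.

Three workers within range of each other already violate the bipartite assumption. The natural remedy is to color the graph and use one group per color. With exact messages, this is the D-ADMM algorithm of Mota, Xavier, Aguiar and Püschel [3]. Its convergence was established for bipartite graphs, and for strongly convex losses with a small penalty. It was conjectured for all graphs and all convex losses; see the discussion of Theorem 3.6 in [4], and also [5]. The conjecture rested on the belief that multi-block ADMM always converges, which Chen, He, Ye and Yuan disproved [6].

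This leaves two questions. Does group ADMM converge on every graph? More generally, which constraints can be placed in a network without destroying convergence? We answer both. Three lines of earlier work are relevant.

*a) Multi-Block ADMM:* Convergence is known under extra conditions on the losses, such as strong convexity [8], [9], or an error bound combined with a small dual step [10]. It can also be restored by changing the algorithm [11], [12]. For the unmodified algorithm and arbitrary convex losses, [6] shows that three blocks are allowed when two of the coefficient matrices are orthogonal. An identity matrix as the third block is not enough [13].

*b) Sequential Updates on Graphs:* The closest work is that of Wei and Ozdaglar [7]. For consensus constraints, exact messages and sequential updates on any graph, they prove an $O(1/k)$ bound on the Lagrangian gap of the running averages. Our Lyapunov function reduces to theirs in that setting. Such a bound does not imply convergence of the iterates for general convex losses.

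*c) Rates and Payload Size:* For condition number $\kappa$ and spectral gap $\gamma$, the optimal number of gossip rounds is of order $\sqrt{\kappa/\gamma}\log(1/\varepsilon)$. It is attained in [14], [15] with momentum and Chebyshev inner loops. The censored algorithms of [1], [16] converge linearly, but [1] gives no bound on the bits per message. The general scheme of [17] needs a linearly convergent algorithm, and its bit budget grows as that algorithm slows down. The method of [18] allows a constant number of bits per coordinate, at a non-accelerated rate.

The main difficulty is that, with three or more groups, the quantity dissipated by the Lyapunov function no longer bounds the primal and dual residuals at each step. Oscillations can travel through the network without losing energy. We show that these oscillations die out when $w\le1/2$, and that they can be amplified when $w>1/2$. Our contributions are the following.

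- We prove that $w\le1/2$ implies convergence for arbitrary convex losses (**Theorem 1** in Sec. IV). With $q$ groups, this holds under censoring and with $8+\log_2 q$ bits per coordinate. The conjecture on D-ADMM follows (**Corollary 1**).
- We prove the converse (**Theorem 2**). A system of constraints preserves convergence in every network assembled from it if and only if $w\le1/2$.
- For smooth strongly convex losses, we prove the iteration bound $O(\sqrt{\kappa/\gamma}\log(1/\varepsilon))$ whenever $w\le 1/2$, without momentum and with the same bit budget (**Theorem 3**).

Section II formulates the problem and the criterion, and Section III describes the algorithm. Section IV states the results, and Section V works out examples. The proofs are in the appendices.

## II. Problem Formulation

Worker $n\in\{1,\dots,N\}$ holds a variable $\theta_n\in\mathbb R^{p_n}$ and a loss $f_n$. We consider

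$$\textbf{(P1)}\qquad \min_\theta\ f(\theta):=\sum_{n=1}^N f_n(\theta_n)\quad\text{s.t.}\quad A\theta:=\sum_{n=1}^N A_n\theta_n=b .$$

The main special case is consensus on a connected graph with edge set $\mathcal E$ and $N\ge 2$:

$$\textbf{(P2)}\qquad \min_\theta\ \sum_{n=1}^N f_n(\theta_n)\quad\text{s.t.}\quad \theta_n=\theta_m\quad\forall (n,m)\in\mathcal E .$$

**Assumption 1.** Each $A_n$ has full column rank.

After a change of coordinates in each $\theta_n$, we may and do assume that $A_n^TA_n=d_nI$ with $d_n>0$. In (P2) this already holds, and $d_n$ is the degree of worker $n$. Put $\bar d=\max_n d_n$.

The workers are divided into $q$ *groups*. These are intervals of consecutive indices such that $A_n^TA_m=0$ for distinct $n,m$ in the same group. Taking $q=N$ is always possible. In (P2), the groups can be the classes of any proper coloring, after renumbering.

Split the Gram matrix as

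$$A^TA=D-U-U^T,\tag{1}$$

where $D=\operatorname{diag}(d_nI)$ and $U$ is strictly block upper triangular, with $U_{nm}=-A_n^TA_m$ for $n<m$. Define

$$w(A)=\max_{v\ne0}\frac{|v^HUv|}{v^HDv},\tag{2}$$

where $v$ is complex and $v^H$ is its conjugate transpose. This number does not depend on the coordinates chosen for each $\theta_n$. We call $A$ *admissible* if $w(A)\le1/2$, that is, if

$$2|v^HUv|\le v^HDv\quad\text{for all complex }v.\tag{3}$$

The matrices $D$ and $U$ are sums of contributions from the individual constraints. Hence (3) is preserved when systems of constraints are stacked. Moreover, a *two-worker constraint* $E\theta_n+E'\theta_m=b'$ satisfies (3), because

$$2|(Ev_n)^HE'v_m|\le\|Ev_n\|^2+\|E'v_m\|^2 .\tag{4}$$

In particular, (P2) is admissible for every graph and every numbering of its workers.

## III. Censored Quantized ADMM with Any Number of Groups

Let $\hat\theta_n^k$ be the model of worker $n$ as known to the others after iteration $k$. Fix a penalty $\rho>0$ and deterministic initial values $(\hat\theta^0,\lambda^0)$. Iteration $k\ge1$ consists of the primal updates

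$$\theta_n^k=\arg\min_{\theta_n}\ f_n(\theta_n)+\langle\lambda^{k-1},A_n\theta_n\rangle+\frac\rho2\Big\|A_n\theta_n+\sum_{m<n}A_m\hat\theta_m^k+\sum_{m>n}A_m\hat\theta_m^{k-1}-b\Big\|^2,\tag{5}$$

followed by the dual update

$$\lambda^k=\lambda^{k-1}+\rho(A\hat\theta^k-b).\tag{6}$$

Workers in one group can solve (5) in parallel. In (P2), both steps involve only neighbors, and for $q=2$ they are the updates of [1]. When $\hat\theta^k=\theta^k$, we speak of *exact* group ADMM. This is the direct multi-block ADMM, and for (P2) it is D-ADMM.

For quantization we use unbiased rounding as in [1], with a step proportional to the norm as in [19]. Let $a=\theta_n^k-\hat\theta_n^{k-1}$ and $\sigma=1/(30q)$. If $a\neq0$, let $2^i$ be the largest power of two not exceeding $2\sigma\|a\|/\sqrt{p_n}$. Round each coordinate of $a$ at random to an adjacent multiple of $2^i$, preserving its mean. Adding the result to $\hat\theta_n^{k-1}$ gives the quantized model $\tilde\theta_n^k$. If $a=0$, put $\tilde\theta_n^k=\theta_n^k$. The mean squared error is at most $p_n4^i/4\le\sigma^2\|a\|^2$.

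The integer vector to be sent has $\ell_1$ norm at most $(30q+1)p_n$. The number of such vectors is at most

$$2^{p_n}\binom{(30q+2)p_n}{p_n}\le(256q)^{p_n}.$$

A message therefore consists of $\lceil p_n(8+\log_2q)\rceil$ bits and the integer exponent $i$. The quantizer uses no information about the losses, the spectral gap or the target accuracy.

> **Algorithm 1: Censored quantized ADMM with $q$ groups**
>
> **Input:** $\rho$, $\hat\theta^0$, $\lambda^0$, censoring thresholds $\tau_k\ge0$.
>
> For $k=1,2,\dots$:
>
> 1. For each group in turn, every worker $n$ in the group
>    - computes $\theta_n^k$ by (5) and quantizes it to $\tilde\theta_n^k$;
>    - transmits and sets $\hat\theta_n^k=\tilde\theta_n^k$ if $\|\tilde\theta_n^k-\hat\theta_n^{k-1}\|\ge\tau_k$;
>    - otherwise stays silent and sets $\hat\theta_n^k=\hat\theta_n^{k-1}$.
> 2. Update the dual variables by (6).

## IV. Convergence Analysis

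We use the following further assumptions. The last one is needed only in Theorem 3.

**Assumption 2.** Each $f_n$ is closed, proper and convex. There is a KKT pair $(\theta^\star,\lambda^\star)$, meaning that $A\theta^\star=b$ and $-A^T\lambda^\star\in\partial f(\theta^\star)$.

**Assumption 3.** Let $\mathcal F_n^k$ be the history up to the computation of $\theta_n^k$, with the workers taken in order. There are random vectors $\tilde\theta_n^k$, generated at that worker's turn, such that

$$\mathbb E[\tilde\theta_n^k\mid\mathcal F_n^k]=\theta_n^k,\qquad \mathbb E\big[\|\tilde\theta_n^k-\theta_n^k\|^2\mid\mathcal F_n^k\big]\le\sigma^2\|\theta_n^k-\hat\theta_n^{k-1}\|^2,\qquad \|\hat\theta_n^k-\tilde\theta_n^k\|\le\tau_k .$$

Here $\sigma\le1/(30q)$, and the $\tau_k$ are deterministic and summable.

**Assumption 4.** Each $f_n$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Put $\kappa=L/\mu$.

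Assumption 3 covers exact messages, and Algorithm 1 with summable thresholds. It also covers the original scheme of [1], whose total error decays geometrically: take $\tilde\theta_n^k=\theta_n^k$ and let $\tau_k$ bound that error.

Fix a KKT pair and define

$$W^k=\frac1\rho\|\lambda^k-\lambda^\star\|^2+\rho\bar d\,\|\hat\theta^k-\theta^\star\|^2,\qquad t_k=\tau_k\sqrt{\rho N\bar d},\qquad t=\sum_{k\ge1}t_k,\qquad R=\sqrt{W^0}+4t .$$

Let $s_n^k\in\partial f_n(\theta_n^k)$ be the subgradient in the optimality condition of (5). We work with the normalized variables

$$x^k=(\rho D)^{1/2}(\theta^k-\theta^\star),\qquad u^k=(\rho D)^{1/2}(\hat\theta^k-\theta^\star),$$

$$y^k=\rho^{-1/2}(\lambda^k-\lambda^\star),\qquad g^k=(\rho D)^{-1/2}(s^k+A^T\lambda^\star).$$

The total error $e^k=x^k-u^k$ is the sum of the quantization error $\xi^k=(\rho D)^{1/2}(\theta^k-\tilde\theta^k)$ and a censoring error $\ell^k$ with $\|\ell^k\|\le t_k$. For a random sequence $a^k$, write

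$$\Delta a^k=a^k-a^{k-1},\qquad \|a\|_K^2=\sum_{k=1}^K\mathbb E\|a^k\|^2 .$$

Put $B=AD^{-1/2}$ and $T=D^{-1/2}UD^{-1/2}$, so that $B^TB=I-T-T^T$. The optimality condition of (5) reads

$$g^k+B^Ty^{k-1}+x^k-T^Tu^k-Tu^{k-1}=0 .$$

Together with (6), this gives

$$g^k+e^k+B^Ty^k+T\Delta u^k=0,\qquad \Delta y^k=Bu^k.\tag{7}$$

By convexity, $\langle g^k,x^k\rangle\ge0$. Also $\langle\Delta g_n^k,\Delta x_n^k\rangle\ge0$ for each $n$ and each $k\ge2$.

If $A$ is admissible, a theorem of Ando (Appendix A) provides real matrices $P,Q$ with

$$P^TP+Q^TQ=I,\qquad T=P^TQ.\tag{8}$$

The Lyapunov function and the quantity it dissipates are

$$V^k=\|y^k\|^2+\|Qu^k\|^2,\qquad \delta^k=Pu^k-Qu^{k-1}.$$

For (P2), one can choose $P,Q$ so that $\delta^k$ has the entry $\sqrt\rho\,(\hat\theta_n^k-\hat\theta_m^{k-1})$ for each edge with $n<m$. On a chain updated from left to right, this vanishes for every traveling wave $\hat\theta_n^k=\phi(n+k)$. Thus a small $\delta^k$ does not by itself mean that neighbors agree. The next lemma closes this gap by using the convexity of each loss separately.

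**Lemma 1.** *Let $A$ be admissible. Suppose that $v^0=0$ and that, for $1\le k\le K$,*

$$v^k-2Tv^{k-1}+\chi^k=r^k,\qquad \langle\chi_n^k,v_n^k\rangle\ge0\ \text{ for all }n .$$

*Then $\sum_k\|v^k\|^2\le(2q-1)^2\sum_k\|r^k\|^2$.*

*Proof.* See Appendix B. ∎

**Lemma 2.** *Let $A$ be admissible, and let Assumptions 1–3 hold. For every $K$,*

$$\mathbb E\Big[V^K+\sum_{k=1}^K\big(\|\delta^k\|^2+2\langle g^k,x^k\rangle\big)\Big]\le4R^2,\qquad \|\xi\|_K+t\le R,\qquad \|\Delta u\|_K\le22qR .$$

*Proof.* See Appendix C. ∎

These bounds give convergence for arbitrary convex losses.

**Theorem 1.** *Let $w(A)\le1/2$, and let Assumptions 1–3 hold. For every $\rho>0$ and every initial point:*

*(i) Almost surely, $(\theta^k,\lambda^k)$ and $(\hat\theta^k,\lambda^k)$ converge to the same KKT pair.*

*(ii) The averages $\bar\theta^K=\frac1K\sum_{k=1}^K\theta^k$ satisfy*

$$0\le\mathbb E\big[f(\bar\theta^K)-f(\theta^\star)+\langle\lambda^\star,A\bar\theta^K-b\rangle\big]\le\frac{2R^2}{K},\qquad \mathbb E\|A\bar\theta^K-b\|\le\frac{5R}{\sqrt\rho\,K}.$$

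*Proof.* See Appendix D. ∎

**Corollary 1.** *Under Assumption 2, D-ADMM converges on every connected graph, for every proper coloring and every $\rho>0$. So does Algorithm 1 with summable thresholds, almost surely. The same holds for every instance of (P1) that satisfies Assumptions 1 and 2 and has only two-worker constraints.*

*Proof.* Combine (4) with Theorem 1. ∎

The last statement includes the problems with local domains in [5]. For (P2) with finite convex losses, a KKT pair exists whenever a minimizer does.

We now turn to the converse. A *network assembled from $A$* is an instance of (P1), with any number of workers, that satisfies Assumption 1 and has two kinds of constraints: copies of $A$, each placed on an increasing $N$-tuple of workers, and two-worker constraints.

**Theorem 2.** *Let $A$ satisfy Assumption 1. The following are equivalent.*

*(i) $w(A)\le1/2$.*

*(ii) Exact group ADMM converges on every network assembled from $A$ that satisfies Assumption 2, for every $\rho>0$ and every initial point.*

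*More precisely, if $w(A)>1/2$, there is such a network with zero losses, $b=0$ and disjoint copies of $A$ on which the algorithm diverges. For every $\rho>0$, its iterates grow exponentially from all initial points outside a proper subspace.*

*Proof.* See Appendix E. ∎

The admissible systems therefore form the largest convergent class that contains the two-worker constraints and is closed under assembling networks. An individual problem with $w>1/2$ may still converge. Theorem 2 is analogous to the principle in control that stability in every passive environment forces passivity [23]. Here the environment must itself be built from ADMM updates.

For the linear rate, let $\gamma\bar d$ be the smallest nonzero eigenvalue of $A^TA$, and put

$$\Gamma=\frac{\rho\bar d}{\mu}+\frac{L}{\rho\bar d\gamma},\qquad \varrho=1-\frac1{60\Gamma}.$$

**Theorem 3.** *Let $w(A)\le1/2$, and let Assumptions 1–4 hold with $\tau_k=\tau_0\psi^k$ and $0\le\psi\le\varrho$. Choose $\lambda^0$ and $\lambda^\star$ in the range of $A$. Then, for every $k\ge0$,*

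$$\sum_{j\ge k}\mathbb E\,W^j\le100\,\Gamma R^2\varrho^{\,k}.$$

*For $\rho=\sqrt{\mu L/\gamma}\,/\bar d$, we have $\Gamma=2\sqrt{\kappa/\gamma}$.*

*Proof.* See Appendix F. ∎

With this penalty, the mean of $\lceil\Gamma\rceil$ consecutive iterates has expected error $W\le\varepsilon R^2$ after $O(\sqrt{\kappa/\gamma}\log(2/\varepsilon))$ iterations. For (P2), $\gamma$ is within a factor two of the Laplacian eigengap used in [14]. One iteration takes $q$ time slots and at most one broadcast per worker. For bounded $q$, the number of rounds thus has the order of the worst-case lower bound in [14].

## V. Examples

We report no simulations. The following cases can be evaluated by hand.

### A. Earlier Conditions

Suppose that $q=2$. Multiply the blocks of $v$ in the second group by a unit complex number, chosen to make $v^HUv$ real and nonnegative. Then (3) follows from $A^TA\succeq0$. This recovers two-block ADMM.

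For three blocks with one orthogonal pair, $v^HUv$ has two terms whose phases can be adjusted independently. The same argument then recovers the orthogonality conditions of [6]. Theorem 1 also applies to any stack of such systems, even if no orthogonality remains in the stack.

### B. Three Coupled Workers

Let $A$ have three unit columns with pairwise inner products $s\in[0,1]$. Then

$$|v^HUv|\le s\big(|v_1||v_2|+|v_1||v_3|+|v_2||v_3|\big)\le s\|v\|^2,$$

with equality at $v=(1,1,1)$. So $w(A)=s$, and the system can be used in every network exactly when $s\le1/2$. In particular, the constraint $\theta_1+\theta_2+\theta_3=b$, for which $s=1$, cannot.

### C. The Boundary Case

If $Av=0$ for some real $v\ne0$, then $2v^TUv=v^TDv$, so $w(A)\ge1/2$. Every consensus problem therefore has $w=1/2$ exactly. An argument that required a strict inequality in (3) would not apply to it.

## VI. Conclusions

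Group ADMM does not need a bipartite graph. Its convergence across networks is governed by the condition $w\le1/2$, which is necessary and sufficient in the sense of Theorem 2. Under this condition, censoring with summable thresholds and a fixed number of bits per coordinate preserve convergence, and the iteration bounds do not depend on the number of groups. The analysis assumes exact local minimization and a fixed update order. It does not quantify how many messages censoring saves.

## VII. Appendices

### A. Basic Identities and Inequalities

The numerical radius of a square matrix is $\operatorname{nr}(X)=\max_{\|v\|=1}|v^HXv|$, over complex $v$. Thus $w(A)=\operatorname{nr}(T)$. We use three published results.

**Ando's theorem [20].** We have $\operatorname{nr}(T)\le1/2$ if and only if there is a Hermitian $Z$ with

$$\begin{pmatrix}I-Z&T\\T^H&Z\end{pmatrix}\succeq0 .$$

**Berger's power inequality [21].** If $\operatorname{nr}(X)\le1$, then $\operatorname{nr}(X^j)\le1$ for all $j\ge1$. Consequently $\|X^j\|\le2$.

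**The Robbins–Siegmund theorem [22].** Suppose that $V^k$ and $c_k$ are nonnegative and adapted to a filtration $\mathcal G_k$. If $\mathbb E[V^{k+1}\mid\mathcal G_k]\le V^k+c_k$ and $\sum_kc_k<\infty$ almost surely, then $V^k$ converges almost surely to a finite limit.

By Ando's theorem, admissibility is a semidefinite feasibility problem. Since $T$ is real, averaging with the complex conjugate makes $Z$ real. Factoring the block matrix as $[P\ Q]^T[P\ Q]$ gives (8). It follows that

$$B^TB=(P-Q)^T(P-Q)=2I-(P+Q)^T(P+Q).\tag{9}$$

Hence $\|B\|\le\sqrt2$. The norms of $P$, $Q$, $T$ and $[Q^T,\,-P^T]$ are at most one.

### B. Proof of Lemma 1

Put $a_n=(\sum_k\|v_n^k\|^2)^{1/2}$, and discard the indices with $a_n=0$. Define a matrix with scalar entries by

$$C_{nm}=\frac{2}{a_na_m}\sum_{k=1}^K\langle v_n^k,T_{nm}v_m^{k-1}\rangle .$$

Given a complex vector $c$, set $\omega_n^k=c_nv_n^k/a_n$, with $\omega_n^k=0$ at discarded indices. By (8),

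$$|c^HCc|=2\Big|\sum_{k=1}^K(P\omega^k)^HQ\omega^{k-1}\Big|\le\sum_{k=1}^K\big(\|P\omega^k\|^2+\|Q\omega^{k-1}\|^2\big)\le\sum_{k=1}^K\|\omega^k\|^2=\|c\|^2 .$$

Thus $\operatorname{nr}(C)\le1$.

Take the inner product of block $n$ of the recursion with $v_n^k/a_n$, and sum over $k$. This gives

$$(1+\nu_n)a_n-(Ca)_n=r'_n,$$

where $\nu_n=a_n^{-2}\sum_k\langle\chi_n^k,v_n^k\rangle\ge0$ and $|r'_n|^2\le\sum_k\|r_n^k\|^2$. With $\Lambda=\operatorname{diag}\big((1+\nu_n)^{-1/2}\big)$ and $X=\Lambda C\Lambda$, the system becomes

$$(I-X)\Lambda^{-1}a=\Lambda r'.$$

Since $\|\Lambda\|\le1$, we have $\operatorname{nr}(X)\le1$. An entry $X_{nm}$ can be nonzero only if $n$ lies in an earlier group than $m$, so $X^q=0$. The power inequality now yields

$$\|(I-X)^{-1}\|\le1+\sum_{j=1}^{q-1}\|X^j\|\le2q-1 .$$

Therefore $\|a\|\le(2q-1)\|r'\|$, which is the claim. ∎

### C. Proof of Lemma 2

The solution of (5) is a Lipschitz function of its inputs. By induction, all variables have finite second moments.

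*Step 1: Energy identity.* Take the inner product of the first equation in (7) with $2u^k$. We have

$$2\langle y^k,Bu^k\rangle=\|y^k\|^2-\|y^{k-1}\|^2+\|Bu^k\|^2,$$

and, by (8),

$$\|Bu^k\|^2+2\langle T\Delta u^k,u^k\rangle=\|u^k\|^2-2\langle Qu^{k-1},Pu^k\rangle=\|\delta^k\|^2+\|Qu^k\|^2-\|Qu^{k-1}\|^2 .$$

Hence $\Delta V^k+\|\delta^k\|^2+2\langle g^k+e^k,u^k\rangle=0$. Substitute $u^k=x^k-e^k$ and $e^k=\xi^k+\ell^k$, and put $h^k=g^k+e^k-u^k$. The result is

$$\Delta V^k+\|\delta^k\|^2+2\langle g^k,x^k\rangle=2\langle\xi^k,g^k-x^k\rangle+2\|\xi^k\|^2-2\|\ell^k\|^2+2\langle\ell^k,h^k\rangle.\tag{10}$$

The vectors $g_n^k$ and $x_n^k$ are $\mathcal F_n^k$-measurable. So the first term on the right has mean zero, conditionally on the previous iterations.

By (7) and (8),

$$h^k=-B^Ty^k-(P+Q)^TQu^k-P^T\delta^k .$$

By (9), $B^TB+(P+Q)^T(P+Q)+P^TP\preceq3I$. Therefore

$$\|h^k\|^2\le3\big(V^k+\|\delta^k\|^2\big).\tag{11}$$

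Fix $K\geq 1$. Put $R_0=\sqrt{W^0}$, $\Xi=\|\xi\|_K$ and

$$S^2=\max_{0\le k\le K}\mathbb E\Big[V^k+\sum_{j=1}^k\big(\|\delta^j\|^2+2\langle g^j,x^j\rangle\big)\Big].$$

Summing (10) and using (11) gives $S^2\le R_0^2+2\Xi^2+2\sqrt3\,tS$. Hence

$$S\le R_0+\sqrt2\,\Xi+2\sqrt3\,t.\tag{12}$$

*Step 2: Increments.* For $k\ge2$, subtracting consecutive instances of (7) gives

$$\Delta g^k+\Delta e^k+\big(u^k-T^Tu^k-Tu^{k-1}\big)-T\Delta u^{k-1}=0 .$$

Expanding with (8) verifies the identity

$$u^k-T^Tu^k-Tu^{k-1}=\Delta u^k-T\Delta u^{k-1}+P^T\delta^{k-1}-Q^T\delta^k .$$

Set $x^0=u^0$ and $e^0=0$. The last two displays yield, for $k\ge2$,

$$\Delta x^k-2T\Delta x^{k-1}+\Delta g^k=Q^T\delta^k-P^T\delta^{k-1}-2T\Delta e^{k-1}=:r^k.\tag{13}$$

Apply Lemma 1 to each sample path, with $v^k=\Delta x^k$ for $k\ge1$ and $\chi^k=\Delta g^k$ for $k\ge2$. At $k=1$, take $\chi^1=0$ and $r^1=\Delta x^1=u^1-u^0+e^1$. We obtain $\|\Delta x\|_K\le(2q-1)\|r\|_K$.

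Since $\|u^k\|^2=\|Qu^k\|^2+\|\delta^k+Qu^{k-1}\|^2$, we have

$$\|u^k\|\le\big(V^k+\|\delta^k\|^2\big)^{1/2}+(V^{k-1})^{1/2}.\tag{14}$$

Use (14) at $k=1$, together with $\|\delta\|_K\le S$ and $\|e\|_K\le\Xi+t$. This gives

$$\|r\|_K\le(S+2R_0)+\sqrt2\,\|\delta\|_K+5\|e\|_K\le\Omega,\qquad \Omega:=2R_0+\tfrac52S+5\Xi+5t .$$

The normalized input of the quantizer is $\iota^k=x^k-u^{k-1}=\Delta x^k+e^{k-1}$. Therefore

$$\|\iota\|_K\le(2q-1)\Omega+\|e\|_K\le2q\Omega.\tag{15}$$

*Step 3: Combining the bounds.* Assumption 3 and (15) give $\Xi\le\sigma\|\iota\|_K\le\Omega/15$. Equivalently,

$$\Xi\le\tfrac15R_0+\tfrac14S+\tfrac12t .$$

Substituting this into (12) yields $S\le2R_0+7t\le2R$. It follows that $\Xi\le0.7R_0+2.25t$, so $\Xi+t\le R$ and $\Omega\le10.5R$. Finally, $\Delta u^k=\iota^k-e^k$ gives $\|\Delta u\|_K\le21qR+R\le22qR$. ∎

### D. Proof of Theorem 1

*(i)* By Lemma 2, the sequences $\delta^k$, $\Delta u^k$ and $e^k$ are almost surely square summable, and so tend to zero.

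Let $\mathcal G_k$ be the history after iteration $k$. By (10),

$$\mathbb E[V^k\mid\mathcal G_{k-1}]\le V^{k-1}+\mathbb E\big[2\|\xi^k\|^2+2t_k\|h^k\|\ \big|\ \mathcal G_{k-1}\big].$$

By Lemma 2 and (11), the last terms have summable expectations. Hence $V^k$ converges almost surely, by the Robbins–Siegmund theorem.

This holds simultaneously for a countable dense set of KKT pairs. Since $\sqrt{V^k}$ is a fixed seminorm of $(\hat\theta^k-\theta^\star,\lambda^k-\lambda^\star)$, it then holds for all KKT pairs on one event of probability one. Fix a sample path on which all these limits hold.

By (14), the sequence $(\hat\theta^k,\lambda^k)$ is bounded. By (9) and (7),

$$\sqrt\rho\,\|A\hat\theta^k-b\|=\|(P-Q)u^k\|=\|\delta^k-Q\Delta u^k\|\to0,$$

$$s^k+A^T\lambda^k=-(\rho D)^{1/2}\big(e^k+T\Delta u^k\big)\to0 .$$

Also $\theta^k-\hat\theta^k\to0$. The graph of $\partial f$ is closed, so every cluster point is a KKT pair.

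Center the normalized variables at one such cluster point. This does not change $\delta^k$, since $P-Q$ vanishes on $\ker B$. The corresponding $V^k$ converges and has a subsequence tending to zero, so $V^k\to0$. Then $y^k\to0$, and (14) gives $u^k\to0$.

*(ii)* The function $\theta\mapsto f(\theta)-f(\theta^\star)+\langle\lambda^\star,A\theta-b\rangle$ is convex and nonnegative. By the subgradient inequality, its value at $\theta^k$ is at most $\langle g^k,x^k\rangle$. Jensen's inequality and Lemma 2 give the first bound.

For the second, (7) gives

$$\sqrt\rho\,K(A\bar\theta^K-b)=y^K-y^0+B\sum_{k=1}^K(\xi^k+\ell^k).$$

The $\xi^k$ are martingale differences. So the expected norm of the right side is at most $2R+R+\sqrt2(\|\xi\|_K+t)\le5R$. ∎

### E. Proof of Theorem 2

If $A$ is admissible, so is every network assembled from it, by the stacking property and (4). Theorem 1 then gives (ii).

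Now suppose that $w(A)>1/2$. There are a complex vector $v$ and a number $z_0$ with $|z_0|=1$ such that

$$\beta:=2\operatorname{Re}\big(\bar z_0\,v^HUv\big)-v^HDv>0.\tag{16}$$

After a small perturbation, every block $v_n$ is nonzero and $z_0$ is a root of unity. We have $z_0\ne1$, because otherwise $\beta=-\|Av\|^2$.

We build a ring that carries a wave of frequency $z_0$, and use copies of $A$ to amplify it. Steps 1–5 use complex variables, with $\mathbb C$ regarded as $\mathbb R^2$. Step 6 produces the required real network.

*Step 1: A test for divergence.* For a Hermitian block matrix $G=D_G-U_G-U_G^H$, split as in (1), define

$$G[z]=G+(1-z^{-1})^2U_G=D_G-U_G^H-c(z)U_G,\qquad c(z)=\frac{2z-1}{z^2}.$$

This operation commutes with block diagonal changes of coordinates.

Consider a constraint $\mathbf A\theta=0$ with Gram matrix $G$ and zero losses. Exact ADMM is the linear recursion

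$$\mathbf A^H\lambda^k+\rho\,U_G\Delta\theta^k=0,\qquad \Delta\lambda^k=\rho\mathbf A\theta^k .$$

If $G[z]\theta=0$ with $\theta\ne0$ and $|z|>1$, then

$$\theta^k=z^k\theta,\qquad \lambda^k=\frac{\rho z^{k+1}}{z-1}\,\mathbf A\theta$$

is an exponentially growing orbit. It suffices to construct such $G$ and $z$.

For the given matrix $A$, the identity $\operatorname{Re}\frac{z_0}{z_0-1}=\frac12$ gives

$$\operatorname{Re}\Big(\frac{z_0}{z_0-1}\,v^H(A^TA)[z_0]\,v\Big)=\frac12\|Av\|^2+\operatorname{Re}\big((1-\bar z_0)v^HUv\big)=-\frac\beta2.\tag{17}$$

*Step 2: The ring.* Place $J=2NM$ sites on a ring, and update them in the order $1,\dots,J$. Divide them into $M$ cells of $2N$ consecutive sites. Each even site is a *relay* and holds one complex number. A site $j\equiv2n-1\pmod{2N}$, with $1\le n\le N$, holds $\theta_j\in\mathbb C^{p_n}$. For such a site, put $a_j=z_0^{-(2n-1)}v_n$.

Impose one copy of $A\theta=0$ on the $N$ odd sites of each cell. For each odd site $j$ and each of its two ring neighbors $i$, also impose the link

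$$\frac{\theta_j-\theta_i\,a_j}{\sqrt\eta\,\|a_j\|}=0.\tag{18}$$

The parameters $\eta>0$ and $M$ are chosen below.

At an odd site, write $\theta_j=\vartheta_ja_j+\|a_j\|\theta_j^\perp$ with $\theta_j^\perp\perp a_j$. At a relay, write $\vartheta_i=\theta_i$. The squared norm of the left side of (18) is then

$$\eta^{-1}\big(|\vartheta_j-\vartheta_i|^2+\|\theta_j^\perp\|^2\big).$$

Let $G$ be the Gram matrix of the network in these coordinates. Then $\eta G$ is the sum of three terms: the ring Laplacian on $\vartheta$, the matrix $2I$ on $\theta^\perp$, and a copy of $\eta G_0$ on each cell. Here $G_0$ is $A^TA$ in the new coordinates, extended by zero on the relays.

*Step 3: Reduction to one cell.* For $1<j<J$, the Laplacian contributes

$$2\vartheta_j-\vartheta_{j-1}-c(z)\vartheta_{j+1}\tag{19}$$

to row $j$ of $\eta G[z]$. In rows $1$ and $J$, it contributes

$$2\vartheta_1-c(z)\vartheta_J-c(z)\vartheta_2\qquad\text{and}\qquad 2\vartheta_J-\vartheta_{J-1}-\vartheta_1 .$$

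We seek a null vector whose coordinates at site $j$ are $\zeta^j\varphi_j$, where $\varphi$ has period $2N$. Extend this formula to all integers $j$. If

$$c(z)\zeta^J=1,\tag{20}$$

then $c(z)\vartheta_J=\vartheta_0$ and $\vartheta_1=c(z)\vartheta_{J+1}$. The two end rows then also have the form (19).

Under (20), all the equations reduce to $F(z,\zeta,\eta)\varphi=0$ on a single cell, where

$$F(z,\zeta,\eta)=\Big(\big(2I-\zeta^{-1}\Pi^{-1}-c(z)\zeta\,\Pi\big)\oplus2I\Big)+\eta\,Z_\zeta^{-1}G_0[z]Z_\zeta .$$

Here $\Pi$ is the cyclic shift on $\mathbb C^{2N}$, and $Z_\zeta$ multiplies site $j$ by $\zeta^j$.

*Step 4: Amplification.* The matrix $F(z_0,z_0,0)$ is normal. Its circulant part has the eigenvalues $2-\nu^{-1}-c(z_0)\nu$, where $\nu/z_0$ ranges over the $2N$-th roots of unity. This expression vanishes only for $\nu=z_0$ and $\nu=z_0/(2z_0-1)$. The second value has modulus less than one, since $z_0\ne1$. So zero is a simple eigenvalue, with left and right eigenvector $\varphi^\circ=(\mathbf 1,0)$.

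Near $(z_0,z_0,0)$, this eigenvalue continues to an analytic function $\Phi(z,\zeta,\eta)$, and $\Phi(z,\zeta,0)=2-\zeta^{-1}-c(z)\zeta$. The matrix $Z_{z_0}$ is unitary. By the choice of $a_j$, the vector $Z_{z_0}\varphi^\circ$ represents $v$ on the odd sites. Hence, at $(z_0,z_0,0)$,

$$\partial_z\Phi=\frac{2(z_0-1)}{z_0^2}\ne0,\qquad \partial_\eta\Phi=\frac{v^H(A^TA)[z_0]\,v}{2N}.$$

The implicit function theorem gives an analytic solution $z(\zeta,\eta)$ of $\Phi=0$ with $z(z_0,0)=z_0$. By (17),

$$\frac{d}{d\eta}\log|z(z_0,\eta)|\,\Big|_{\eta=0}=-\operatorname{Re}\frac{\partial_\eta\Phi}{z_0\,\partial_z\Phi}=\frac{\beta}{8N}>0 .$$

Fix a small $\eta>0$ for which $z_1=z(z_0,\eta)$ satisfies $|z_1|>1$. This choice does not depend on $M$.

*Step 5: Closing the ring.* Let $M\to\infty$ through multiples of the order of $z_0$, and put $\zeta=z_0e^{\omega/J}$. Condition (20) becomes

$$e^{\omega}\,c\big(z(z_0e^{\omega/J},\eta)\big)-1=0 .$$

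The left side converges, locally uniformly in $\omega$, to $e^\omega c(z_1)-1$. Since $c(z_1)\ne0$, the limit has a simple zero. By Hurwitz's theorem, the equation has solutions $\omega_J$ for all large $J$, and they can be chosen bounded.

The corresponding values of $z$ tend to $z_1$. Thus, for large $M$, the matrix $G[z]$ is singular at a point with $|z|>1$. Step 1 gives a growing orbit for every $\rho$.

*Step 6: The real network.* The diagonal Gram block of an odd site, in the original coordinates, is $\big(d_n+2/(\eta\|a_j\|^2)\big)I$. Its update therefore separates into real and imaginary parts. We may replace the site by two consecutive workers holding these parts, without changing the iterates. Each relay remains one worker, with a variable in $\mathbb R^2$.

Since $A$ is real, each cell now carries two disjoint copies of $A$, each in the correct order. The real part of (18) involves one relay and one other worker, and so does the imaginary part. All diagonal Gram blocks are positive definite. We have obtained a network assembled from $A$, and $(0,0)$ is a KKT pair.

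Its iteration matrix has spectral radius greater than one. The iterates therefore grow exponentially from every initial point outside a proper subspace. ∎

### F. Proof of Theorem 3

We bound $\sum_k\mathbb EW^k$ by the multiplier method used for damped wave equations, and then apply a restart argument of Datko's type [24]. Since $\|B\|^2\le2$, we have $\gamma\le2$. Hence $\Gamma\ge2/\sqrt\gamma\ge1$.

*Step 1: Primal error.* Define the norm $|a|=\sqrt{\bar d}\,\|D^{-1/2}a\|\ge\|a\|$, and define $|a|_K$ accordingly. Then $W^k=\|y^k\|^2+|u^k|^2$ and $|\ell^k|\le t_k$.

Strong convexity gives $|x^k|^2\le(\rho\bar d/\mu)\langle g^k,x^k\rangle$. By Lemma 2, $|x|_K\le\sqrt{2\Gamma}R$. Put $X^2=\sum_{k=0}^K\mathbb E|u^k|^2$. Assumption 3 gives $|\xi|_K\le(|x|_K+X)/30$. Therefore

$$X\le|u^0|+t+|x|_K+\frac{|x|_K+X}{30},\qquad\text{so}\qquad X\le3\sqrt\Gamma R.\tag{21}$$

*Step 2: Dual error.* Every $y^k$ lies in the range of $A$. Put $\pi^k=D^{1/2}A^+y^k$, where $A^+$ is the pseudoinverse. Then

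$$B\pi^k=y^k,\qquad \|\pi^k\|\le\frac{\|y^k\|}{\sqrt\gamma},\qquad \|\Delta\pi^k\|=\|D^{1/2}A^+AD^{-1/2}u^k\|\le|u^k| .$$

Taking the inner product of (7) with $\pi^k$ gives

$$\|y^k\|^2=-\langle\pi^k,g^k\rangle-\langle\pi^k,\xi^k\rangle-\langle\pi^k,\ell^k\rangle-\langle\pi^k,T\Delta u^k\rangle.\tag{22}$$

Put $Y=\|y\|_K$. We bound the expected sum of each term over $1\le k\le K$, using Lemma 2 and (21).

- Cocoercivity gives $\|\nabla f(\theta^k)-\nabla f(\theta^\star)\|^2\le L\langle g^k,x^k\rangle$. Hence
$$|\langle\pi^k,g^k\rangle|\le\|y^k\|\Big(\frac{L}{\rho\bar d\gamma}\langle g^k,x^k\rangle\Big)^{1/2}.$$
The first term contributes at most $\sqrt{2\Gamma}RY$.

- Since $\mathbb E\langle\pi^{k-1},\xi^k\rangle=0$, we may replace $\pi^k$ by $\Delta\pi^k$ in the second term. It contributes at most $X\|\xi\|_K\le3\Gamma R^2$.

- The third term contributes at most $2Rt/\sqrt\gamma\le\Gamma R^2/4$.

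- Summation by parts gives
$$\sum_{k=1}^K\langle\pi^k,T\Delta u^k\rangle=\langle\pi^K,Tu^K\rangle-\langle\pi^0,Tu^0\rangle-\sum_{k=1}^K\langle\Delta\pi^k,Tu^{k-1}\rangle .$$
Also $|\langle\pi^k,Tu^k\rangle|=|\langle P\pi^k,Qu^k\rangle|\le V^k/(2\sqrt\gamma)$. The fourth term therefore contributes at most $5R^2/(2\sqrt\gamma)+X^2\le10.25\,\Gamma R^2$.

Thus $Y^2\le\sqrt{2\Gamma}RY+13.5\,\Gamma R^2$. Solving this quadratic inequality gives $Y^2\le20\Gamma R^2$. Add $X^2$ and $\|y^0\|^2$, and let $K\to\infty$:

$$\sum_{k\ge0}\mathbb EW^k\le30\Gamma R^2\le60\Gamma\big(W^0+16t^2\big).\tag{23}$$

*Step 3: Restarting.* Conditionally on the first $k$ iterations, the remaining ones satisfy the same assumptions. Their initial point is $(\hat\theta^k,\lambda^k)$, and $t$ is replaced by $t\psi^k$. Put $\Sigma_k=\sum_{j\ge k}\mathbb EW^j$. Then (23) gives

$$\Sigma_k\le60\Gamma\big(\mathbb EW^k+16t^2\psi^{2k}\big).$$

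Since $16t^2\le R^2$ and $\psi\le\varrho$, it follows that

$$\Sigma_{k+1}=\Sigma_k-\mathbb EW^k\le\varrho\,\Sigma_k+R^2\varrho^{2k}.$$

Iterating this inequality, with $\Sigma_0\le30\Gamma R^2$ and $\varrho\ge59/60$, yields

$$\Sigma_k\le\varrho^{\,k}\Big(\Sigma_0+\frac{R^2}{\varrho(1-\varrho)}\Big)\le100\,\Gamma R^2\varrho^{\,k}.\qquad∎$$

## References

[1] C. Ben Issaid, A. Elgabli, J. Park, M. Bennis, and M. Debbah, "Communication efficient distributed learning with censored, quantized, and generalized group ADMM," arXiv:2009.06459, 2020.

[2] A. Elgabli, J. Park, A. S. Bedi, M. Bennis, and V. Aggarwal, "GADMM: Fast and communication efficient framework for distributed machine learning," *J. Mach. Learn. Res.*, vol. 21, 2020.

[3] J. F. C. Mota, J. M. F. Xavier, P. M. Q. Aguiar, and M. Püschel, "D-ADMM: A communication-efficient distributed algorithm for separable optimization," *IEEE Trans. Signal Process.*, vol. 61, 2013.

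[4] J. F. C. Mota, "Communication-efficient algorithms for distributed optimization," Ph.D. thesis, arXiv:1312.0263, 2013.

[5] J. F. C. Mota, J. M. F. Xavier, P. M. Q. Aguiar, and M. Püschel, "Distributed optimization with local domains: Applications in MPC and network flows," arXiv:1305.1885, 2013.

[6] C. Chen, B. He, Y. Ye, and X. Yuan, "The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent," *Math. Program.*, vol. 155, 2016.

[7] E. Wei and A. Ozdaglar, "Distributed alternating direction method of multipliers," in *Proc. IEEE CDC*, 2012.

[8] D. Han and X. Yuan, "A note on the alternating direction method of multipliers," *J. Optim. Theory Appl.*, vol. 155, 2012.

[9] T. Lin, S. Ma, and S. Zhang, "Global convergence of unmodified 3-block ADMM for a class of convex minimization problems," arXiv:1505.04252, 2015.

[10] M. Hong and Z.-Q. Luo, "On the linear convergence of the alternating direction method of multipliers," *Math. Program.*, vol. 162, 2017.

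[11] B. He, M. Tao, and X. Yuan, "Alternating direction method with Gaussian back substitution for separable convex programming," *SIAM J. Optim.*, vol. 22, 2012.

[12] R. Campoy, S. B. Lindstrom, and C. López-Pastor, "A unified family of multiblock ADMM schemes by means of graph splitting," arXiv:2610.36278, 2026.

[13] K. Xu and X. Wang, "AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block," arXiv:2608.14396, 2026.

[14] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[15] D. Kovalev, A. Salim, and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," in *Proc. NeurIPS*, 2020.

[16] Y. Liu, W. Xu, G. Wu, Z. Tian, and Q. Ling, "Communication-censored ADMM for decentralized consensus optimization," *IEEE Trans. Signal Process.*, vol. 67, 2019.

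[17] N. Michelusi, G. Scutari, and C.-S. Lee, "Finite-bit quantization for distributed algorithms with linear convergence," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[18] D. Kovalev, A. Koloskova, M. Jaggi, P. Richtárik, and S. U. Stich, "A linearly convergent algorithm for decentralized optimization: Sending less bits for free!" in *Proc. AISTATS*, 2021.

[19] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," in *Proc. NeurIPS*, 2017.

[20] T. Ando, "Structure of operators with numerical radius one," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[21] C. Pearcy, "An elementary proof of the power inequality for the numerical radius," *Michigan Math. J.*, vol. 13, 1966.

[22] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971.

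[23] J. E. Colgate and N. Hogan, "Robust control of dynamically interacting systems," *Int. J. Control*, vol. 48, 1988.

[24] R. Datko, "Extending a theorem of A. M. Liapunov to Hilbert space," *J. Math. Anal. Appl.*, vol. 32, 1970.
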